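# Nearly Optimal Adaptive Integration of Lipschitz Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples of a black-box vector field $f$ are needed to solve $y'=f(t,y)$ up to time $T$ with guaranteed error $\epsilon$. The dimension $d$ is fixed, and $f$ and its first partial derivatives are known to be bounded by 1. The benchmarks are DOPT and ROPT, the costs of the best deterministic and randomized algorithms tuned to the instance. Even for fixed $\epsilon$, they range from linear to exponential in $T$. Our algorithms are correct on the whole class, and their cost bounds hold for every field that obeys the known bounds with a factor of two to spare. We give a deterministic algorithm that takes $O(T\cdot\mathrm{DOPT})$ samples, and show that the factor $T$ is necessary. The upper bound extends to every order of smoothness. We also give a randomized algorithm for Lipschitz fields that takes $T\cdot\mathrm{ROPT}^{5/3}$ samples up to logarithmic factors, and prove a lower bound that matches up to logarithmic factors when $d\ge2$. In terms of the benchmarks alone, the optimal exponents are $2$ for deterministic algorithms and, when $d\geq 2$, $8/3$ for randomized ones.

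## 1 Introduction

We consider the problem of computing the solution of an initial value problem at time $T$ to within $\epsilon$, when the right-hand side can only be sampled. For fixed $T$ the worst case is well understood. If $f$ has $r$ bounded derivatives, the cost has order $\epsilon^{-1/r}$ for deterministic algorithms [11] and $\epsilon^{-1/(r+1/2)}$ for randomized ones [9]. The constants are exponential in $T$, however, and so these bounds say little about a given equation. Take $y(0)=0$ and $\epsilon=1/10$. For $y'=-\frac12\sin y$, a grid of $O(T)$ samples proves that $y(T)$ is near $0$. For $y'=\frac12\sin y$, exponentially many samples are needed, because an exponentially small bump hidden at the start would change the answer.

**The Adaptive Framework.** Baran, Demaine and Katz [4] proposed judging an integration algorithm against the best algorithm for each individual integrand. We apply their benchmarks to differential equations.

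**Definition 1** *For an instance $(f,T,\epsilon)$,* DOPT *is the fewest samples taken on that instance by any deterministic algorithm that is correct on all instances.* ROPT *is the infimum of the expected number taken on it by randomized algorithms that are correct on each instance with probability at least $2/3$.*

For definite integrals of univariate Lipschitz functions, [4] shows that one algorithm comes within a logarithmic factor of DOPT. It also shows that the best randomized guarantee is $\mathrm{ROPT}^{4/3}$ plus a search term. There the error is a sum of independent local terms, and an integrand is easy only if its slope is close to the Lipschitz bound.

Differential equations behave differently. Later dynamics can amplify or erase a local error, so fields far inside the known bounds already differ exponentially in difficulty. Moreover, the best algorithm need not follow the solution at all. It may skip a chaotic stretch, and instead prove that every state that could emerge from it is later funnelled to the same place.

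We say that $f$ has a *margin* if it satisfies the known bounds with a factor of two to spare. Correctness is always required on the whole class, and DOPT and ROPT refer to the whole class. Our cost guarantees are for fields with a margin. Thus they complement the results of [4] and do not contain them.

**Related Work.** Adaptive step size control has been analyzed asymptotically. Moon, Szepessy, Tempone and Zouraris [12] use an expansion of the global error, and Feischl and Niederkofler [7] prove optimal convergence rates in the number of time steps. These works compare an algorithm with the best time mesh for a given scheme. Validated solvers [13] return guaranteed enclosures, and Zhang and Yap [16, 17] recently gave such solvers with proofs of halting and complexity bounds. Instance-dependent bounds with guaranteed error are known for Lipschitz optimization [2] and for monotone functions [8]. We know of no earlier result that compares a differential equation solver with all correct algorithms on each instance.

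Several of our tools come from elsewhere. Graphs of boxes are a standard model of a flow [14], and refining a model along a counterexample is standard in verification [6]. Our rule for paying for refinements is the primal-dual rule for hitting sets [3], which also appears in priced query problems [5]. The randomized algorithm combines the randomized Euler method [15] with the multilevel idea of Heinrich and Sindambiwe [10]. The test that bounds ROPT from above follows [4]; see also [1].

**Our Results.** All constants depend on the dimension $d$ and the smoothness $r$. For fields with a margin we prove the following.

- For all $d$ and $r$, a deterministic algorithm takes $O(T\cdot\mathrm{DOPT})$ samples (Theorem 1).
- For Lipschitz fields ($r=1$), the factor $T$ is necessary in every dimension (Theorem 2). For $r\geq2$ and $d=1$, it is necessary up to a logarithm (Theorem 3).
- For Lipschitz fields, a randomized algorithm takes $O(T\cdot\mathrm{ROPT}^{5/3}\log^7\mathrm{ROPT})$ samples in expectation (Theorem 4).
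- For Lipschitz fields and $d\ge2$, the randomized bound is optimal up to logarithmic factors (Theorem 5).

The lower bounds use $\epsilon=1/10$. They hold at all levels of difficulty from about $T$ to $e^{c_0T}$, for a constant $c_0>0$. We also show that both benchmarks are $\Omega(T)$. So for Lipschitz fields the best deterministic guarantee in terms of DOPT alone is $\Theta(\mathrm{DOPT}^2)$. For $d\ge 2$, the best randomized guarantee in terms of ROPT alone is $\mathrm{ROPT}^{8/3}$ up to logarithms.

## 2 Problem Basics

Fix integers $d,r\ge1$, and let $|\cdot|$ be the maximum norm. For a continuous $f\colon[0,T]\times\mathbb R^d\to\mathbb R^d$, let $\|f\|_r$ be the largest essential supremum of $|\partial^\alpha f|$ over all weak partial derivatives in $(t,y)$ of orders $0$ through $r$. Let $\mathcal F_r=\{f:\|f\|_r\le1\}$. The field $f$ has a margin if $\|f\|_r\le1/2$.

Problem INITIAL-VALUE:

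| | |
|---|---|
| **Given:** | $(f,T,\epsilon)$ |
| **Such that:** | $f\in\mathcal F_r$, $T$ is a positive integer, and $0<\epsilon<1$ |
| **Compute:** | a point within $\epsilon$ of $y_f(T)$, where $y_f'=f(t,y_f)$ and $y_f(0)=0$ |

A sample is one value $f(t,y)$. Inside asymptotic bounds, $\log x$ means $\ln(2+x)$.

Let $\tau$ be the largest power of two that is at most $1/(8d)$. Divide $[0,T]$ into $J=T/\tau$ *windows* $I_j=[t_{j-1},t_j]$. Let $\varphi_j(t,x)$ be the trajectory of $f$ that is at $x$ at time $t_{j-1}$, and let $\Phi_j(x)=\varphi_j(t_j,x)$. Every field in $\mathcal F_r$ is $d$-Lipschitz in $y$. By Gronwall's inequality, the distance between two of its trajectories changes by a factor of at most $e^{1/8}$ within a window.

The margin lets us modify a field without leaving the class. We need two kinds of modification. The first moves a trajectory by a small prescribed amount. Fix a smooth $b\ge0$ supported in $(0,1)$ with integral 1. Fix also a smooth $\chi\colon\mathbb R^d\to[0,1]$ that equals 1 for $|z|\le1/2$ and is supported in $|z|<1$.

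**Proposition 1** *There is a constant $c_1>0$ with the following property. Let $f$ have a margin, and choose $m\geq1$ nonoverlapping subintervals ("slots") of $I_j$, each of length $s$. For any $x$ and any $v$ with $|v|\le c_1ms^{r+1}$, there is a $\Delta$ with $\|\Delta\|_r\le1/4$ such that $f+\Delta$ carries $x$ to $\Phi_j(x)+v$ during $I_j$. The support of $\Delta$ consists of points $(t,y)$ with $t$ interior to a chosen slot and $|y-\varphi_j(t,x)|<s$.*

**Proof:** Write $\varphi(t)=\varphi_j(t,x)$. Let $\beta(t)=s^r\sum_i b((t-u_i)/s)$, where the $u_i$ are the left ends of the slots, and let $A=\int\beta=ms^{r+1}\le s/8$. For a vector $w$, put
$$\Delta(t,y)=\beta(t)\,\chi\big((y-\varphi(t))/s\big)\,w .$$
The derivatives of $\varphi$ of orders $1$ through $r$ are bounded by constants, so $\|\Delta\|_r=O(|w|)$. Choose $c_1\le1/2$ so that $\|\Delta\|_r\le1/4$ whenever $|w|\le2c_1$.

The trajectory of $f+\beta w$ from $x$ stays within $e^{1/8}A|w|\le s/2$ of $\varphi$. It is therefore also the trajectory of $f+\Delta$. It ends at $\Phi_j(x)+Aw+R(w)$, where $R$ is continuous and $|R(w)|\le\frac18e^{1/8}A|w|\le A|w|/2$. The map $w\mapsto(v-R(w))/A$ sends the ball $|w|\le2c_1$ into itself. By Brouwer's theorem it has a fixed point, which gives the required $\Delta$. □

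The second modification takes over the trajectory completely.

**Proposition 2** *There is a constant $H\ge1$ with the following property. Let $f$ have a margin, and let $\ell(t)=x+(t-t_0)u$ with $|u|\le3/4$. There is a $g\in\mathcal F_r$ whose trajectory from $(t_0,x)$ stays within $2H$ of $\ell$. It equals $f$ except where $t>t_0$ and $|y-\ell(t)|<4H$.*

**Proof:** Let $\theta(z)=\int_{-\infty}^zb$, and put
$$g=f+\theta\Big(\frac{t-t_0}{H}\Big)\,\chi\Big(\frac{y-\ell(t)}{4H}\Big)\,(u-f).$$
Then $|g|\le3/4$. By the Leibniz rule, the derivatives of $g$ are at most $1/2+O(1/H)$, which is at most 1 for large $H$. The trajectory moves relative to $\ell$ at speed at most $5/4$ until time $t_0+H$. After that it has velocity exactly $u$. □

## 3 Proof Sets and Pseudo-Orbits

Following [4], call a finite set $P$ a *proof set* for $(f,T,\epsilon)$ if a single output is correct for every $g\in\mathcal F_r$ that agrees with $f$ on $P$. The samples of a correct deterministic algorithm form a proof set. Conversely, an algorithm can check a given proof set and, if it finds a disagreement, run Euler's method with a step small enough for the worst case. So DOPT is the minimum size of a proof set.

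Call a set $S$ *sensitive* for $f$ if there are $g,g'\in\mathcal F_r$ that equal $f$ outside $S$ and satisfy $|y_g(T)-y_{g'}(T)|>2\epsilon$.

**Proposition 3** *Every proof set meets every sensitive set. A correct randomized algorithm, run on $f$, samples in any given sensitive set with probability at least $1/3$.*

**Proof:** The first claim is immediate. For the second, run the algorithm on $f$, $g$ and $g'$ with the same random bits. With probability at least $1/3$ it is correct on both $g$ and $g'$, and those two outputs then differ. But the three runs coincide until a sample falls in $S$. □

**Proposition 4** *If $f$ has a margin, then $\mathrm{DOPT}\ge\mathrm{ROPT}=\Omega(T)$.*

**Proof:** Let $t_0$ range over the multiples of $40H$ in $[0,T-40H]$. Apply Proposition 2 with $x=y_f(t_0)$ and $u=(3/4,0,\dots,0)$. Since $|y_f'|\le1/2$, the resulting lines are at least $10H$ apart, and each ends at least $10H$ from $y_f(T)$. This gives $\lfloor T/40H\rfloor$ disjoint sensitive sets, and Proposition 3 applies to each. For small $T$, note that the whole domain is sensitive, as the constant fields $\pm(1,0,\dots,0)$ show. □

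Our two algorithms share a common outline. Partition $\mathbb R^d$ into half-open dyadic *base cubes* of a small constant side. An *enclosure* $\mathrm{Enc}_j(x)$ is a closed cube that is meant to contain $\Phi_j(x)$. It is *valid* if it does. To *open* a base cube is to compute an initial enclosure, of constant radius, for each of its points in every window. This will take $O(T)$ samples. Initially no cube is open.

**Definition 2** *A* pseudo-orbit *is a sequence $x_0=0,x_1,\dots$ with $x_j\in\mathrm{Enc}_j(x_{j-1})$. It continues until it reaches $x_J$, or until an earlier point lies in an unopened base cube. In the second case it* escapes.

Enclosures are improved by buying *items*, each of which has a positive integer *price*. At any time, each pair $(j,x)$ with $x$ in an open cube has one unbought item *responsible* for it. We also call this item responsible for any step from $x$ in window $j$. The items are specified in Sections 4 and 5.

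**Procedure** REFINE:

**1.** If some pseudo-orbit escapes, select it. Otherwise, if two pseudo-orbits end more than $2\epsilon$ apart, select both. Otherwise, output the center of the smallest box containing the endpoints of all pseudo-orbits, and stop.
**2.** Give one token to each item that is responsible for a step of a selected pseudo-orbit.
**3.** Buy each item whose number of tokens has reached its price.
**4.** If the selected pseudo-orbit escaped, open the base cube where it ends. Go to step 1.

A pass through steps 1–4 is a *round*. In a round at most $2J=O(T)$ tokens are given out, and each item gets at most one. In both algorithms, for any bounded set of points and any threshold, only finitely many items can be responsible for enclosures wider than the threshold.

**Proposition 5** *For every $f\in\mathcal F_r$, if all enclosures are valid, then* REFINE *gives a correct output after a number of rounds bounded in terms of $T$ and $\epsilon$.*

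**Proof:** When the procedure stops, no pseudo-orbit escapes. So the true sequence $y_f(t_j)$ is a pseudo-orbit, and the output is within $\epsilon$ of its endpoint.

Pseudo-orbits stay within $O(T)$ of the origin, so boundedly many base cubes are opened. A pseudo-orbit whose enclosures all have radius at most $\epsilon e^{-dT}/(2J)$ ends within $\epsilon$ of $y_f(T)$. Hence every round without an escape gives a token to an item responsible for a wider enclosure. There are boundedly many such items. □

The key fact is that almost every round exhibits a sensitive set. A perturbation from Proposition 1 *realizes* a step of a pseudo-orbit if it carries $x_{j-1}$ to $x_j$.

**Proposition 6** *Let $f$ have a margin and let all enclosures be valid. For all but $O(1)$ rounds, the following holds. Choose any perturbations realizing the selected steps, and let $S$ be the union of their supports. If the selected pseudo-orbit escapes at $x$, add $[0,T]\times\{y:|y-x|\le4H\}$ to $S$. Then $S$ is sensitive.*

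**Proof:** Perturbations in different windows have disjoint supports. Adding to $f$ those that belong to one pseudo-orbit therefore gives a field in $\mathcal F_r$ whose trajectory follows the pseudo-orbit exactly. This settles rounds with two pseudo-orbits.

If the pseudo-orbit escapes at $x$, continue from there using Proposition 2 with $u=0$. The two modifications act at different times, so the field $g$ is still in $\mathcal F_r$, and $|y_g(T)-x|\le2H$. The pair $g,f$ shows that $S$ is sensitive unless $|x-y_f(T)|\le2H+2$. Only $O(1)$ base cubes contain such a point $x$, and each is opened once. □

For a dyadic cube $Q$ with center $z$ and side $s$, define its *tube* in window $j$ by
$$U_j(Q)=\{(t,y): t_{j-1}<t<t_j,\ |y-\varphi_j(t,z)|\le2Ks\}.$$
Here $K$ is a constant power of two, chosen later. Tubes appear only in the analysis. We use two facts about them.

- If Proposition 1 is applied at a point of $Q$ with slots of length $Ks$, the perturbation is supported in $U_j(Q)$.
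- A point, or a tube of side at most $s$, meets only $O(1)$ tubes of side $s$. Indeed, the corresponding centers must be within $O(s)$ of each other, by Gronwall's inequality applied backward in time.

## 4 Deterministic Algorithm and Analysis

We first show that the flow of a whole cube costs no more to approximate than one trajectory.

**Proposition 7** *There is a constant $C_0$ with the following property. For $f\in\mathcal F_r$, a window $j$ and a dyadic cube $Q$ of side $h\le\tau$, we can compute from $O(1/h)$ samples valid enclosures of radius $C_0h^r$ for all $x\in Q$. They are constant on dyadic subcubes of side $h^r$.*

**Proof:** Run Euler's method with step $h$ from the center of $Q$. During each step, all trajectories from $Q$ lie in a known box of side $O(h)$ around the current Euler point. Interpolate $f$ on this space-time box at a tensor grid of $r^{d+1}$ points. The interpolation reproduces polynomials of total degree less than $r$ and has bounded norm, so its error is $O(h^r)$.

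From the center of each subcube of side $h^r$, run Euler's method with step $h^r$. In place of $f$, use the interpolant at the nearest point of the current box. This takes no samples. Projecting onto the box does not increase the distance to the true trajectory, so Gronwall's inequality bounds the error by $O(h^r)$. The trajectories from other points of the subcube differ from that of its center by at most $h^r$. □

**Algorithm** ODE-SOLVE

**1.** For each window $j$, keep a partition of the open base cubes into dyadic cubes, with enclosures from Proposition 7. A newly opened base cube is undivided.
**2.** The item responsible for $(j,x)$ is $(j,Q)$, where $Q$ is the part containing $x$. If $Q$ has side $h$, the price is $1/h$. Buying the item replaces $Q$, in window $j$, by its $2^d$ children.
**3.** Run REFINE.

Choose $K$ so that $c_1\tau K^r/2\ge2C_0$, and give base cubes side $\tau/K$. The algorithm is correct on all of $\mathcal F_r$ by Proposition 5.

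**Theorem 1** *For all fixed $d$ and $r$,* ODE-SOLVE *takes $O(T\cdot\mathrm{DOPT})$ samples on every instance with a margin. The number of arithmetic operations is polynomial in $T\cdot\mathrm{DOPT}$.*

**Proof:** Buying an item takes a number of samples proportional to its price. Hence $M$ rounds take $O(TM)$ samples. It suffices to show that $M=O(|P|)$ for a smallest proof set $P$.

Call an item $(j,Q)$ of side $h$ *blocked* if $U_j(Q)$ contains at least $\tau/(2Kh)$ points of $P$. Suppose that the item responsible for a step is not blocked. Cut the window into $\tau/(Kh)$ slots of length $Kh$. The tube is free of $P$ during at least half of them. Using these slots, Proposition 1 can produce any displacement up to $c_1(\tau/2)(Kh)^r\ge2C_0h^r$. This is the diameter of the enclosure, so the step can be realized by a perturbation whose support avoids $P$.

By Propositions 3 and 6, all but $O(1)$ rounds therefore either give a token to a blocked item or open a base cube within $4H$ of the spatial position of a point of $P$. There are $O(|P|)$ rounds of the second kind. The number of the first kind is at most the total price of the blocked items.

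To bound this total, scan the finitely many blocked items in order of increasing side. Keep an item if its tube is disjoint from those already kept. The tubes of the kept items contain disjoint subsets of $P$, so their total price is $O(|P|)$. Every other blocked item has a tube meeting that of a kept item of equal or smaller side. A kept item of side $h$ accounts in this way for $O(1)$ items of each side $2^ih$, whose total price is $O(\sum_i2^{-i}/h)=O(1/h)$. Hence $M=O(|P|)$.

Finally, every cube in use has side $\Omega(1/M)$, because its parent collected its price. The enclosures are thus constant on polynomially many cells, and step 1 of REFINE is a reachability computation in the layered graph of these cells. □

We turn to lower bounds. The hard instances start the solution at an equilibrium that attracts from one side and repels on the other. A tiny push at any one of $\Omega(T)$ times sends it into a trap. A proof needs to look closely only near the push, whereas an algorithm has to find it.

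Let $a=1/20$ and $c=a/(100d)$. On $[-3,3]^d$ define
$$f^0(y)=-a\big(\min(|y_1|,\,y_1+2),\ y_2,\ \dots,\ y_d\big),$$
and elsewhere use the value at the nearest point of this cube. The trap is the stable equilibrium $y^*=(-2,0,\dots,0)$. Given $0<\delta<1$, $\rho\ge0$ and a unit interval $I$, put
$$\omega(t)=\delta\, e^{a\,\mathrm{dist}(t,I)/4},\qquad I^+=\{t:\omega(t)\le1\},\qquad N(y)=|y_1|+(|y_2|-2\rho)_++\sum_{i\ge3}|y_i|.$$
The next lemma is stated generally enough for Section 7 as well. When $d=1$, ignore everything that concerns $y_2$.

**Lemma 1** *There is a constant $C_1$ such that the following holds when $I^+\subseteq[0,T-C_1]$. Let $f=f^0+(p,q,0,\dots,0)$ have $\|f\|_1\le1/2$ and $|p|,|q|\le c$. Assume:*

*(1) $p=0$ at times in $I^+\setminus I$, and $|q|\le2a\rho$ whenever $|y_2|\ge2\rho$.*

*(2) At times in $I$, we have $f_2=0$ whenever $|y_2|\le\rho$, and $p$ depends only on $t$ and on the point $\bar y_2$ of $[-\rho,\rho]$ nearest to $y_2$. Also $\int_Ip(t,y)\,dt\le-\delta$ for every $y$.*

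*Let $g\in\mathcal F_1$ and $\Delta=g-f$. Suppose that $|\Delta|\le c$ on $[0,T]\times[-3,3]^d$, and that on $I^+\times[-1,1]^d$*
$$|\Delta(t,y)|\le c\,(\omega(t)+N(y))+E(t),\qquad\text{where } E\ge0 \text{ and } \int_{I^+}E\le c\delta. \tag{1}$$
*Then $|y_g(T)-y^*|\le1/10$.*

**Proof:** Write $y=y_g$. Since $|g-f^0|\le2c$ on the cube, we always have $-2.02\le y_1\le1/(50d)$ and $|y_i|\le1/(50d)$ for $i\ge2$. Moreover, once $y_1\le-1/5$, the trajectory comes within $1/10$ of $y^*$ after a constant time $C_1$ and stays there. So suppose, for a contradiction, that $y_1>-1/5$ throughout $I^+$.

Let $V=N-|y_1|+y_1$, so that $|V|\le N$ and $V\ge y_1$. Adding the equations for the coordinates and using condition (1), we get almost everywhere on $I^+$
$$V'\le-aN+p+d|\Delta|.$$
Let $W(t)=V(t)-d\int E$, where the integral runs from the start of $I^+$ to $t$. Then $0\le V-W\le dc\delta$. Outside $I$ we have $p=0$, and inequality (1) gives
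$$W'\le-\tfrac a2|W|+\tfrac a{50}\,\omega .$$
When $|W|=\omega/4$, the right side is less than $-a\omega/16$. This is the derivative of $\omega/4$ before $I$, and of $-\omega/4$ after $I$. Both curves are therefore upper barriers for $W$. At the start of $I^+$ we have $W\le1/50<\omega/4$, so $W\le\delta/4$ at the start of $I$.

During $I$, condition (2) shows that $\bar y_2$ moves by at most $\int_I|\Delta|$. The integral of $p$ along the trajectory is thus at most $-\delta+\int_I|\Delta|$. The change in $V$ over $I$ is at most
$$-\delta+\int_I\big(-aN+(d+1)|\Delta|\big)\le-\delta+2(d+1)c\delta .$$
Hence $W\le-\delta/4$ at the end of $I$. The second barrier gives $W\le-1/4$ at the end of $I^+$. At that time $y_1\le V<-1/5$, a contradiction. □

From now on, $c_0>0$ is a sufficiently small constant and $T$ is sufficiently large.

**Theorem 2** *Let $r=1$, $d\ge1$ and $\epsilon=1/10$, and let $k$ be an integer with $T\le k\le e^{c_0T}$. For every correct deterministic algorithm, there is an instance with a margin and with $\mathrm{DOPT}=O(k)$ on which the algorithm takes $\Omega(Tk)$ samples.*

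**Proof:** Put $\delta=1/(16k)$ and $\rho=0$. At least $T/3$ unit intervals $I$ with integer endpoints satisfy $I^+\subseteq[0,T-C_1]$. Run the algorithm on $f^0$ until it stops or has taken $\lfloor Tk/6\rfloor$ samples. One of these intervals $I$ has at most $k/2$ sample times in its interior. Cut it into $k$ equal slots. On every slot with no sample time in its interior, let $p(t)$ be a negative tent with slopes $\pm1/2$. Elsewhere let $p=0$. Then $\int_Ip\le-\delta$.

The field $f=f^0+(p,0,\dots,0)$ has a margin. By Lemma 1 with $g=f$, the point $y_f(T)$ is within $1/10$ of $y^*$, whereas $y_{f^0}(T)=0$. The two fields agree at all the samples, so the algorithm cannot have stopped. It therefore takes $\Omega(Tk)$ samples on $f$.

We now build a proof set for $f$. A grid of $O(T)$ points forces $|\Delta|\le c$ on $[0,T]\times[-3,3]^d$. For each $\lambda=2^i\delta\le2$ with $i\geq0$, add a grid of spacing $c'\lambda$ on
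$$\{(t,y):t\in I^+,\ \omega(t)\le\lambda,\ |y|\le\lambda\},$$
where $c'$ is a small constant. This grid has $O((i+1)/\lambda)$ points, and the sum over $i$ is $O(1/\delta)$. Every point of $I^+\times[-1,1]^d$ lies in such a set with $\lambda\le2\max(\omega(t),|y|)$. So agreement on these grids implies inequality (1) with $E=0$. By Lemma 1 we have a proof set of size $O(T+k)=O(k)$. □

The kink in $f^0$ is not essential. A smooth field can attract and repel in turn.

**Theorem 3** *Let $r\ge2$, $d=1$ and $\epsilon=1/10$, and let $k$ be an integer with $T\le k\le e^{c_0T}$. For every correct deterministic algorithm, there is an instance with a margin and with $\mathrm{DOPT}=O(k)$ on which the algorithm takes $\Omega(Tk/\log k)$ samples.*

**Proof:** Let $\alpha(t)\in[-1,1]$ be smooth, with derivatives bounded by constants. It alternates between stretches of length $L=C\log k$ at $-1$ and at $+1$, with transitions of unit length. Here $C$ is a large constant. On $|y|\le3$ put
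$$f^0=a\big(\alpha(t)\chi(y)y-(1-\chi(y))(y+2)\big),$$
and cut this off smoothly outside. In this proof, $a\le1/20$ is a constant small enough that $\|f^0\|_r\le1/4$. Note that $y_{f^0}\equiv0$, and that $f^0\le a\alpha y$ on $[-1,1]$.

There are $\Omega(T/\log k)$ transitions from $-1$ to $+1$ that have a full stretch on both sides and are followed by at least $2L$ units of time. As in Theorem 2, after the first $\Omega(Tk/\log k)$ samples one such transition $I$ still has $\lceil k/2\rceil$ free slots of length $1/k$. Put a negative multiple of a scaled copy of $b$ in each. This gives $p(t)\le0$ with $\|p\|_r\le1/4$ and $\int p=-\delta$, where $\delta=\Theta(k^{-r})$. Let $f=f^0+p$.

Let $\omega=\min(1,\delta e^{a\,\mathrm{dist}(t,I)/2})$. For each $\lambda=2^i\delta\le6$, cover $\{\omega(t)\le\lambda,\ |y|\le\min(\lambda,3)\}$ by squares of side $c'\lambda^{1/r}$, and sample an $r\times r$ grid in each square. This takes $O(\delta^{-1/r}+T)=O(k)$ points. By the interpolation bound, any $g\in\mathcal F_r$ that agrees with $f$ there satisfies $|g-f|\le\frac a{100}(\omega+|y|)$ for $|y|\le3$.

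The trajectory $y=y_g$ stays in $[-3,1]$, and while it is in $[-1,1]$ it obeys
$$y'\le a\alpha y+p+\tfrac a{100}(\omega+|y|).$$
In the stretch before $I$, it drops below $1/4$ in constant time and then stays below the barrier $\omega/4$. The comparison solution that starts $I$ at $\delta/4$ stays within $2\delta$ of zero, so it ends below $-\delta/4$. In the next stretch, $y$ stays below the barrier $-\omega/4$ until $\omega=1$, and then reaches $-1$ in constant time. After a further constant time it remains within $1/10$ of $-2$.

So the samples form a proof set for $f$. Taking $g=f$ shows that $f$ and $f^0$ require different outputs, so the algorithm cannot have stopped. □

## 5 Algorithm ODE-MC-SOLVE

From here on, $r=1$. Random sampling follows one trajectory through a window with accuracy $\delta$ in about $\delta^{-2/3}$ samples. We may need many nearby trajectories, and computing them separately would be too expensive. Instead we obtain each one as a correction to a neighbor.

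The *residual* of a path $\xi$ on $I_j$ is
$$\max_{t\in I_j}\Big|\xi(t)-\xi(t_{j-1})-\int_{t_{j-1}}^tf(t',\xi(t'))\,dt'\Big|.$$
By Gronwall's inequality, the distance from $\xi$ to the true trajectory with the same starting point is at most $e^{1/8}$ times the residual.

The following procedure takes a known path $\xi$, a reference slope $\bar f(t)$ that can be evaluated with at most one sample, and a new starting point $z$. Write $D(t,u)=f(t,\xi(t)+u)-\bar f(t)$.

**Procedure** MC-CORRECT$(\xi,\bar f,z,m)$:

**1.** Divide $I_j$ into $m$ equal steps, and start the function $u$ at $z-\xi(t_{j-1})$.
**2.** On the $i$th step, let $u_i$ be the current value of $u$. Pick a uniformly random time $\theta_i$ in the step, and extend $u$ linearly with slope $D(\theta_i,u_i)$.
**3.** Return the path $\xi+u$.

**Proposition 8** *Let $0<\pi<1/2$ and $0<\sigma\le1$. Each of the following holds with probability at least $1-\pi$.*

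*(1) If $\bar f(t)=f(t,\xi(t))$ and $|z-\xi(t_{j-1})|\le\sigma$, the residual of the output exceeds that of $\xi$ by at most $O(\sigma\sqrt{\log(1/\pi)/m})$.*

*(2) If $\xi$ is the Euler path from $z$ with step at most $\sigma$, and $\bar f=\xi'$, the residual of the output is $O(\sigma\sqrt{\log(1/\pi)/m})$.*

**Proof:** In both cases $D$ is $d$-Lipschitz in $u$, and $|D(t,u)|\le d|u|+O(\sigma)$. So $u$ and its slopes are $O(\sigma)$. The expression defining the residual of $\xi+u$ is the sum of
$$\xi(t)-\xi(t_{j-1})-\int_{t_{j-1}}^t\bar f\qquad\text{and}\qquad u(t)-u(t_{j-1})-\int_{t_{j-1}}^tD(t',u(t'))\,dt'.$$
The first term is bounded by the residual of $\xi$ in case (1), and is zero in case (2).

In the second term, replace $u(t')$ by $u_i$ on the $i$th step and drop the final partial step. This changes it by $O(\sigma/m)$. What remains is a martingale with at most $m$ increments, each $O(\sigma/m)$. The maximal form of Azuma's inequality, applied to each coordinate, finishes the proof. □

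We now specify the items. Choose $K$ with $c_1\tau K\ge12$. Let base cubes have side $\delta_0$, a power of two with $\delta_0\le2^{-6}$ and $K\sqrt{\delta_0}\le\tau$.

An item is a triple $(j,\delta,Q)$. Its *accuracy* $\delta<\delta_0$ is a power of two, and $Q$ is a dyadic cube whose side $s$ satisfies $\delta\le s\le\sqrt\delta$. Its price is $s/\delta$.

Each pair $(j,x)$ has a *level*, initially $\delta_0$. If the level is $2\delta$, the responsible item is the largest unbought $(j,\delta,Q)$ with $x\in Q$. When an item of side $\delta$ and accuracy $\delta$ is bought, the points of its cube move to level $\delta$ in that window.

Buying $(j,\delta,Q)$ computes a path from the center of $Q$ by MC-CORRECT. Put $\sigma=\min(s,\delta^{2/3})$ and, for a large constant $C$,
$$m=\big\lceil C(\sigma/\delta)^2\log^2(1/\delta)\log(1/\pi)\big\rceil .$$
If $s\ge\delta^{2/3}$, we use case (2) of Proposition 8. This includes the largest items of each accuracy. Otherwise the item of the same accuracy for the parent of $Q$ has already been bought, and we apply case (1) to its path.

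Except with probability $\pi$, a purchase adds at most $\delta/\log_2(1/\delta)$ to the residual. There are at most $\log_2(1/\delta)$ possible sides. So if no purchase fails, every path of accuracy $\delta$ has residual at most $\delta$.

At level $\delta$, the enclosure is the cube of radius $3\delta$ around the end of the path for the cube of side $\delta$. It is valid if no purchase fails. Opening a base cube produces paths of residual at most $\delta_0$ by Euler's method, with $O(1)$ samples per window.

**Algorithm** ODE-MC-SOLVE:

**1.** For $\bar M=2,4,8,\dots$:
  **2.** Run REFINE from scratch with these items and $\pi=1/(100J\bar M^3)$. Abandon the run if it needs more than $\bar M$ rounds.
  **3.** If the run produces an output, return it.

A run makes at most $2J\bar M$ purchases, so one of them fails with probability at most $1/(50\bar M^2)$. These probabilities sum to less than $1/3$. By Proposition 5, the algorithm is correct on all of $\mathcal F_1$.

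## 6 Performance Analysis

**Theorem 4** *For $r=1$ and every fixed $d$,* ODE-MC-SOLVE *takes $O(T\cdot\mathrm{ROPT}^{5/3}\log^7\mathrm{ROPT})$ samples in expectation on every instance with a margin.*

The proof uses two lemmas. The first bounds the samples in terms of the rounds, and the second bounds the rounds in terms of ROPT.

**Lemma 2** *In the first $M$ rounds of a run, every item that receives a token has accuracy $\Omega(M^{-2})$. These rounds take $O(TM^{5/3}\log^2M\log(1/\pi))$ samples.*

**Proof:** Let $\delta<\delta_0/2$. Before an item of accuracy $\delta$ receives a token, a largest item of accuracy $2\delta$ must have been bought. That item has price at least $(2\delta)^{-1/2}/2$ and receives at most one token per round. This proves the first claim.

For every item, $(\sigma/\delta)^2\le(s/\delta)\,\delta^{-1/3}$, and $\delta^{-1/3}=O(M^{2/3})$ by the first claim. The Euler path in case (2) takes $O(\delta^{-2/3})=O((\sigma/\delta)^2)$ samples. So a purchase costs $O(M^{2/3}\log^2M\log(1/\pi))$ samples per token, and there are $O(TM)$ tokens. Opening base cubes adds $O(TM)$ samples. □

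**Lemma 3** *If $f$ has a margin, a run in which no purchase fails has $O(\mathrm{ROPT}\log^2\mathrm{ROPT})$ rounds.*

**Proof:** Fix the first $M$ rounds of such a run. Consider a selected step whose responsible item is $(j,\delta,Q)$, of side $s$. Its enclosure has diameter $12\delta$. Cut the window into $\tau/(Ks)$ slots of length $Ks$, and choose
$$n=\lceil\tau\delta/(Ks^2)\rceil$$
of them uniformly at random. There are enough slots because $\delta\le s$. Since $c_1n(Ks)^2\ge c_1\tau K\delta\ge12\delta$, Proposition 1 realizes the step using these slots.

The support lies in $U_j(Q)$. It contains a given point of the tube with probability at most
$$\frac{nKs}{\tau}\le\frac\delta s+\frac{Ks}\tau=O\Big(\frac\delta s\Big),$$
where we used $s^2\le\delta$. Proposition 6 now gives a random sensitive set for all but $O(1)$ of the rounds.

Fix a point $(t,y)$. An item is involved in at most $s/\delta$ rounds. So its perturbations contain the point $O(1)$ times in expectation, and only if its tube does. For each pair $(\delta,s)$ the point lies in $O(1)$ tubes, and by Lemma 2 there are $O(\log^2M)$ pairs. Escapes add $O(1)$, since each opens a new base cube. Thus each point lies in $O(\log^2M)$ of the sensitive sets in expectation.

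Now run any correct randomized algorithm on $f$, independently of these choices. By Proposition 3, it hits at least $(M-O(1))/3$ of the sets in expectation. By the previous paragraph, each of its samples hits $O(\log^2M)$ in expectation. Hence $M=O(\mathrm{ROPT}\log^2M)$, and the lemma follows. □

**Proof of Theorem 4:** Let $M^*$ be the bound in Lemma 3. By Lemma 2, the run with limit $\bar M$ takes $O(T\bar M^{5/3}\log^2\bar M\log(T\bar M))$ samples. Sum this up to the first limit that is at least $M^*$, and use $T=O(\mathrm{ROPT})$ from Proposition 4. The result is $O(T\cdot\mathrm{ROPT}^{5/3}\log^{19/3}\mathrm{ROPT})$.

A later run is reached only if a purchase failed in the preceding one, which has probability $O(\bar M^{-2})$. Since $5/3<2$, the later runs contribute $O(T\log T)$ in expectation. □

## 7 Randomized Lower Bounds

We now explain the exponent $5/3$. Suppose that a strip of trajectories of width $\sqrt\delta$ must be controlled to accuracy $\delta$. About $\delta^{-1/2}$ random samples suffice to check a claimed field on the whole strip. An unknown field, however, can have $\delta^{-1/6}$ independent lanes across the strip, and each lane costs $\delta^{-2/3}$ samples to integrate. The total is $\delta^{-5/6}=(\delta^{-1/2})^{5/3}$. We place many such strips in series, and prevent the algorithm from knowing which lane the solution takes.

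Let $d\ge2$, $\epsilon=1/10$ and $T\le k\le e^{c_0T}$. We use the notation of Lemma 1, with
$$\kappa=\lceil k^{1/3}\rceil,\qquad\rho=\kappa^{-3},\qquad w=\kappa^{-4},\qquad\mu=100\,\kappa^{-2}\sqrt{\ln\kappa},\qquad\delta=\mu w/40 .$$
Note that $\delta\ge\rho^2$. Divide the range $0\le y_2\le\rho$ into $\kappa$ *lanes* of width $w$.

**Gates.** Let $L=\lceil(40/a)\ln\kappa\rceil$. A *gate* is a time interval on which a function $\alpha(t)$ goes through four phases:

1. $\alpha=-a$ for time $2L$;
2. $\alpha=0$ for a unit *steering interval*;
3. $\alpha=a$ for time $L$;
4. $\alpha=0$ for a unit *test interval*.

Each phase is preceded by a linear ramp of unit length, and $\alpha(0)=0$. Place $G=\Theta(T/\log\kappa)$ gates consecutively, leave at least $L+C_1$ units of time after the last, and set $\alpha=0$ there. For a test interval $I$, the set $I^+$ lies in $[0,T-C_1]$ and meets no other test interval.

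Let $\psi(y_2)$ equal $y_2$ on $[-\rho,\rho]$, vanish for $|y_2|\ge2\rho$, and be linear in between. Put
$$q(t,y)=(a+\alpha(t))\,\psi(y_2)+\eta(t).$$
Then $f_2=\alpha y_2+\eta$ when $|y_2|\le\rho$. The term $\eta$ does the steering. Each gate has a *chosen lane*, uniform and independent of the others. Let $z$ be the center of that lane, and let $X=e^{a(L+1)}\ge\kappa^{40}$. Cut the steering interval into $\kappa^{20}$ equal slots. In a uniformly random one, let $\eta$ be a tent of integral $z/X$. Elsewhere let $\eta=0$.

The tent has height at most $2a\rho$ and slope at most $4\rho$. The third phase and its ramps multiply $y_2$ by $X$, while the first phase nearly erases its previous value. By induction, the true trajectory keeps $0\le y_2\le\rho$, and in each test interval $y_2$ is constant and within $\rho\kappa^{-40}$ of $z$.

Cut each test interval into $1/w$ slots of length $w$, and give each pair of a slot and a lane a sign $\zeta=\pm1$. Let $\Lambda_t$ be the tent of height 1 on the current slot. Let $\Lambda_y$ be the tent of height 1 on the current lane, or zero outside the lanes. During test intervals put
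$$p(t,y)=\frac w{10}\,\Lambda_t\,(\zeta\Lambda_y-\mu),$$
and at other times put $p=0$. For fixed $y_2$, a slot contributes $(w^2/20)(\zeta\Lambda_y-\mu)$ to the integral of $p$. For every choice of signs, $f=f^0+(p,q,0,\dots,0)$ has a margin and $|p|,|q|\le c$.

**Distributions.** Given the chosen lanes, the signs are independent. Under $\mathcal D_0$, the signs in the chosen lane of each gate have mean $2\mu$, and all others have mean zero. For $1\le i\le G$, the distribution $\mathcal D_i$ is the same, except that all signs in gate $i$ have mean zero.

Call an instance *typical* if, in every lane of every gate, all partial sums of the signs are within $\mu/(20w)$ of their means. There are at most $\kappa^4$ lanes in all. By Hoeffding's maximal inequality, an instance is atypical with probability at most $2\kappa^4e^{-\mu^2/(800w)}\le1/100$. In a typical instance, the fluctuations of the signs change each partial integral of $p$ over whole slots by at most $\delta/10$.

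**Lemma 4** *A typical instance of $\mathcal D_0$ has first coordinate of $y_f(T)$ at least zero. For $i\ge1$, a typical instance of $\mathcal D_i$ has $|y_f(T)-y^*|\le1/10$ and $\mathrm{ROPT}=O(k\log^2k)$.*

**Proof:** Under $\mathcal D_0$, the trajectory passes each test almost at the center of the chosen lane. There the integral of $p$ over the first $u$ units of the test is within $\delta/5$ of $2\delta u$. Suppose that $y_1\in[0,\delta]$ when the test begins. Then $|y_1|\le e^a\cdot3.2\delta\le4\delta$ throughout the test, and at its end $y_1\ge1.8\delta-4a\delta>0$. Before the next test, $y_1$ decays back into $[0,\delta]$. The first claim follows by induction.

Under $\mathcal D_i$, let $I$ be the $i$th test interval. For every $y$ we have $\int_Ip\le-2\delta+\delta/10$, so $f$ satisfies the conditions of Lemma 1. Taking $g=f$ gives $|y_f(T)-y^*|\le1/10$.

To bound ROPT, define a distribution $\nu$ on points as follows. Choose $t$ uniformly in $I^+$. Choose $\lambda$ uniformly among the $O(\log k)$ numbers $2^n\delta\le2$ with $n\ge0$. Then choose $y$ uniformly in the box
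$$R_\lambda=\{y:|y_2|\le\lambda+2\rho,\ \text{and } |y_n|\le\lambda\text{ for }n\ne2\}.$$
Given an input $g$, the algorithm tuned to $f$ samples a grid of $O(T)$ points and $n_0=\lceil C\rho^{-1}\log^2k\rceil$ independent points from $\nu$. If all values agree with $f$, it outputs $y^*$. Otherwise it runs Euler's method with a step small enough for the worst case. On $f$ it takes $O(k\log^2k)$ samples.

We check that it is correct. Let $\Delta=g-f$. We may assume agreement on the grid, which gives $|\Delta|\le c$ on $[0,T]\times[-3,3]^d$. If $\nu(\Delta\ne0)\ge2/n_0$, a disagreement is found with probability at least $1-e^{-2}>2/3$. So assume that $\nu(\Delta\ne0)<2/n_0$, and let
$$E(t)=\max_{|y|\le1}\big(|\Delta(t,y)|-c(\delta+N(y))\big)_+ .$$
By Lemma 1, it is enough to show that $\int_{I^+}E\le c\delta$.

Suppose that $E(t)>0$, with the maximum attained at $y$, and let $s=|\Delta(t,y)|\ge E(t)$. Then $\delta+N(y)<s/c\le1$. So some available $\lambda$ lies in $[s/c,2s/c]$, and $y\in R_\lambda$. Since $\Delta$ is Lipschitz, it is nonzero on a space-time ball of radius $\Omega(s)$ around $(t,y)$. Each time slice of this ball occupies a fraction $\Omega(s/(s+\rho))$ of $R_\lambda$.

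The interval $I^+$ has length $O(\log k)$. If $E(t)\ge\rho$ at some time, that one ball already has $\nu$-measure $\Omega(\rho/\log^2k)$, which is impossible for large $C$. So $E<\rho$ throughout. Integrating the slices over time gives
$$\int_{I^+}\frac{E}{2\rho}\le\int_{I^+}\frac E{E+\rho}=O\big(\nu(\Delta\ne0)\log^2k\big)=O(\rho/C).$$
For large $C$ this yields $\int_{I^+} E\le c\rho^2\le c\delta$. □

**Lemma 5** *Every correct randomized algorithm takes $\Omega(G\kappa/\mu^2)$ samples in expectation on some typical instance of some $\mathcal D_i$ with $i\ge1$.*

**Proof:** Suppose that it takes at most $B$ samples in expectation on all these instances. We may assume that $B\le\kappa^8$, since $G\kappa/\mu^2\le\kappa^8$. Stop the algorithm after $100B$ samples. Say that it *accepts* if it has by then produced an output with first coordinate less than $-1$. By Lemma 4 and Markov's inequality, it accepts with probability at least $2/3-2/100$ under each $\mathcal D_i$ with $i\geq1$. It accepts with probability at most $1/3+1/100$ under $\mathcal D_0$.

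Let $\mathcal D_i'$ be $\mathcal D_i$ with the steering term $\eta$ deleted. A run on $\mathcal D_i'$ is independent of the positions of the steering slots. It therefore samples inside one of them with probability at most $100B\kappa^{-20}\le1/100$. So deleting $\eta$ changes each acceptance probability by at most $1/100$. Without $\eta$, the only unknowns are the signs, and a sample reveals at most one of them.

Choose a gate $i$ in which the algorithm reads at most $100B/G$ signs in expectation under $\mathcal D_0'$. Modify the algorithm to stop and accept whenever it is about to read more than $B'=10^4B/G$ signs in that gate. This raises the acceptance probability under $\mathcal D_0'$ by at most $1/100$, and does not lower it under $\mathcal D_i'$. The two probabilities still differ by at least $1/4$.

Let $B_\ell$ be the expected number of signs read in lane $\ell$ of gate $i$ under $\mathcal D_i'$, so that $\sum_\ell B_\ell\le B'$. Compare $\mathcal D_i'$ with $\mathcal D_0'$ conditioned on $\ell$ being the chosen lane of gate $i$. They differ only in the signs of that lane. Each such sign that is read contributes $-\frac12\ln(1-4\mu^2)\le4\mu^2$ to the relative entropy of the transcripts. By the chain rule and Pinsker's inequality, the transcripts are within $\sqrt{2\mu^2B_\ell}$ in total variation. Averaging over $\ell$ gives
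$$\frac14\le\frac1\kappa\sum_\ell\sqrt{2\mu^2B_\ell}\le\sqrt{2\mu^2B'/\kappa}.$$
Hence $B=\Omega(G\kappa/\mu^2)$. □

**Theorem 5** *Let $r=1$, $d\ge2$ and $\epsilon=1/10$, and let $T\le k\le e^{c_0T}$. There is a family of instances with a margin, each with $\mathrm{ROPT}=O(k\log^2k)$, such that every correct randomized algorithm takes $\Omega(Tk^{5/3}/\log^2k)$ samples in expectation on some member.*

**Proof:** Take the typical instances of $\mathcal D_1,\dots,\mathcal D_G$. Apply Lemmas 4 and 5, noting that $G\kappa/\mu^2=\Theta(T\kappa^5/\log^2\kappa)$. □

**Corollary 1** *Consider Lipschitz fields with a margin, with $T$ and $\epsilon$ arbitrary. The smallest $\gamma$ for which a deterministic algorithm always takes $O(\mathrm{DOPT}^\gamma)$ samples is $2$. For $d\ge2$, the infimum of the $\gamma$ for which a randomized algorithm always takes $O(\mathrm{ROPT}^\gamma)$ samples in expectation is $8/3$.*

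**Proof:** For the upper bounds, combine Theorems 1 and 4 with Proposition 4. For the lower bounds, take $k=T$ in Theorems 2 and 5. □

## 8 Conclusion

For fields with a margin, a single solver can avoid the exponential worst case whenever any correct solver can. It needs no knowledge of the stability of the equation. The price is a factor of $T$ for deterministic algorithms, and for randomized algorithms in dimension at least two there is also the exponent $5/3$.

Several questions remain. We have not determined the randomized exponent for $d=1$ or for $r\ge2$, and a logarithm separates Theorems 1 and 3. We also do not know what is possible without the margin. The most interesting case may be that of fields known to be autonomous. There a sample can be reused each time the trajectory returns, and pseudo-orbits can no longer be realized one window at a time.
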